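# Tight Memory Bounds for Non-linear Reinforcement Learning via Backward Sub-Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Online sensitivity sampling lets a reinforcement learning (RL) algorithm compute its exploration bonus from a polylogarithmic number of stored samples, for any function class of bounded eluder dimension. The critic, however, is still fitted on a dataset whose size grows like $1/\varepsilon^2$. We prove that, in general, no method can compress this dataset.

We construct a Bellman-closed class with $A$ actions, metric entropy about $n$ and eluder dimension $O(An^2)$. On this class, an optimal policy can be found from $O(T_*)$ stored transitions of $O(n)$ bits each, where $T_*=An/((1-\gamma)^2\varepsilon^2)$. Every algorithm limited to a small constant fraction of that memory needs $2^{\Omega(n)}$ samples to find an $\varepsilon$-optimal policy. Attaining the usual $\sqrt T$ regret requires $\Omega(nT)$ bits, the size of the entire history.

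The $1/\varepsilon^2$ growth also holds for an explicit class of two-layer ReLU networks. This establishes the dependence on the noise conjectured by Garg, Kothari, Liu and Raz for learning noisy parities.

## 1 Introduction

Deep RL agents usually keep a few networks and a limited batch of experience. For simple models, theory supports this design: there are sample-efficient tabular and linear algorithms that store a fixed number of statistics, however long they run (Jin et al., 2018; Zanette and Wainwright, 2022). Provable algorithms for general function classes store much more. They keep either their whole history (Wang et al., 2020) or batches that grow with the target accuracy (Feng et al., 2021; Liu et al., 2023).

Sensitivity sampling suggests that this storage may be avoidable. Kong et al. (2021) showed that a weighted subset of polylogarithmic size determines the exploration bonus. Li et al. (2023) used this tool to design the low-switching policy optimization algorithm **LPO**. Their practical implementation goes further and replaces the subset by a distilled network (Burda et al., 2018).

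Neither step compresses the data of the critic. **LPO** holds $\mathrm{poly}(d)/\varepsilon^2$ Monte Carlo trajectories at a time, where $d$ is the eluder dimension, and its implementation enlarges the batch during training. Could better sub-sampling, distillation, or many small gradient steps remove this cost, at a polynomial price in samples?

We show that they cannot. Under the assumptions used to analyze **LPO**, a learner can need as much memory as it would take to store a sufficient sample verbatim.

**Our Contribution**

- We determine, up to a constant factor, the memory needed to learn a closed class of bounded eluder dimension. Below this threshold the sample complexity is exponential (Theorem 4.5). In particular, $\Omega(d/((1-\gamma)^2\varepsilon^2))$ bits can be necessary, even when $d$ is far larger than the description of one function in the class.
- On the same class, a learner with $M$ bits has regret $\Omega(T\min\{1,n\sqrt{A/M}\})$. Hence the regret $O(\sqrt{AnT})$, which is achievable with unlimited memory, requires $M=\Omega(nT)$ (Theorem 4.6).
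- For two actions and ReLU networks with $O(n)$ hidden units, $\Omega(n/((1-\gamma)^2\varepsilon^2))$ bits are necessary (Theorem 4.7).

All bounds are unconditional and allow unlimited computation.

**Related Work** Policy optimization with exploration was developed for linear critics by Agarwal et al. (2020), and for general critics by Feng et al. (2021), Li et al. (2023) and Liu et al. (2023). Lin et al. (2026) avoid storing past critics in linear MDPs. We know of no earlier tight memory bound for RL with general function approximation.

Raz (2016) proved that learning an $n$-bit parity takes $\Omega(n^2)$ bits or exponentially many samples. Raz (2017) and Garg et al. (2018) extended this to large families of problems. The closest result to ours is by Garg et al. (2021). For labels that are correct with probability $1/2+\varepsilon$, they prove an $\Omega(n^2/\varepsilon)$ bound for parities, with analogues for other extractor matrices. They conjecture $\Omega(n^2/\varepsilon^2)$ for parities. We obtain the conjectured order for a random class, with an additional factor $A$ and adaptively chosen actions. For parities themselves we obtain $\Omega(n/\varepsilon^2)$, which improves their bound when $\varepsilon\ll1/n$.

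We take two ideas from this line of work: stopping a run when its posterior becomes large, and counting the rare samples that correlate with a fixed target. The new step is to collect these samples and bound their joint effect in $L_2$. It is similar in spirit to presampling in cryptography (Unruh, 2007). Memory bounds for prediction with experts (Srinivas et al., 2022) concern a different regime, in which every round supplies a separate loss for each hypothesis.

**Notations** Let $[N]=\{1,\dots,N\}$. Throughout, $n$ is sufficiently large and
$$N=2^n,\qquad \tau=2^{n/100}.$$
For $u,w:[N]\to\mathbb R$, let $\langle u,w\rangle=\frac1N\sum_ju(j)w(j)$ and $\|u\|^2=\langle u,u\rangle$. For a sequence $\mathcal Z$ of state-action pairs, let $\|f\|_{\mathcal Z}^2=\sum_{z\in\mathcal Z}f(z)^2$. The letters $c$ and $C$ denote absolute constants.

## 2 Preliminaries

**Markov Decision Process** We consider discounted MDPs with $A$ actions, rewards $r(s,a)\in[0,1]$, initial distribution $\rho_0$ and discount $\gamma\in[1/2,1)$. Put $W=1/(1-\gamma)$. A policy is $\varepsilon$-optimal if its expected discounted return from $\rho_0$ is within $\varepsilon$ of the best possible. The regret along a single trajectory is
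$$\mathrm{Reg}(T)=\sum_{t=1}^T\big[V^*(s_t)-Q^*(s_t,a_t)\big].$$

**Learners with Bounded Memory** An *$M$-bit learner* carries a string of $M$ bits from one step to the next. At each step it:

1. sees the current state;
2. chooses an action or a reset to $\rho_0$;
3. sees the reward and rewrites its memory.

Its final memory determines its output, which is a stationary policy or a mixture of such policies. These maps may be arbitrary. The learner has free access to the step index, a read-only random tape, the function class, and the list of possible MDPs.

## 3 Constructions

### 3.1 Overview of our Construction

A *table* assigns a bit $h_j(x,a)$ to each column $j\in[N]$ and each row $(x,a)\in[N]\times[A]$. We call $x$ a context. Given a density $p$, put $\chi_j=h_j-p$.

Let $\Delta\in[1/\tau,1/2]$ be a power of two. The MDP $\mathcal M_{j,\Delta}$ has states $(x,y)\in[N]\times\{\pm1\}$ and reward $(1+y)/2$. After action $a$, the next context $x'$ is uniform. Independently, the next sign $y'$ has mean
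$$\mathbb E[y']=\Delta\,\chi_j(x,a).$$
Under $\rho_0$, the context is uniform and the sign is $-1$. An optimal policy plays an action with $h_j(x,a)=1$ whenever there is one.

The function class is
$$\mathcal F=\Big\{((x,y),a)\mapsto\tfrac{1+y}2+w_{h_j(x,a)}\ :\ j\in[N],\ w_0,w_1\in[0,W-1]\Big\}.$$
It does not depend on $\Delta$.

### 3.2 Two Tables

**Sparse table.** Let $2\le A\le\tau$ and $p=1/(8A)$. Draw the entries independently from $\mathrm{Bernoulli}(p)$, and fix an outcome satisfying Lemmas B.1 and E.1.

**Parity table.** Let $A=2$ and $p=1/2$. Identify contexts and columns with $\{0,1\}^n$ and actions with $\{0,1\}$. Set $h_j(x,a)=j^\top x+a\bmod 2$. This is a piecewise linear function of the integer $j^\top x+a$, with $O(n)$ pieces. Every member of $\mathcal F$ is therefore a two-layer ReLU network with $O(n)$ hidden units.

For both tables, our benchmark simply stores its data.

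> **Algorithm 1 (Full Buffer)**
> 1. Play uniformly random actions for $T_0=\lceil Cn/(p\Delta^2)\rceil$ steps.
> 2. Store each context $x_t$, action $a_t$ and resulting sign $y_t$.
> 3. Output the optimal policy of the column $j$ that maximizes $\sum_ty_t\chi_j(x_t,a_t)$.

## 4 Theoretical Guarantee

We first recall the conditions under which Li et al. (2023) prove their main theorem.

**Definition 4.1** (Eluder dimension; Russo and Van Roy, 2013). A pair $z$ is $\eta$-independent of $\mathcal Z$ if some $f,f'\in\mathcal F$ satisfy $\|f-f'\|_{\mathcal Z}\le\eta<|f(z)-f'(z)|$. The dimension $\dim_E(\mathcal F,\eta)$ is the greatest length of a sequence in which, for some $\eta'\ge\eta$, each element is $\eta'$-independent of the earlier ones.

**Assumption 4.2** (Covers). For every $\eta>0$, the class $\mathcal F$ has a finite $\eta$-cover in the supremum norm, of size $\mathcal N(\mathcal F,\eta)$. The state-action space has a finite $\eta$-cover in the pseudometric induced by $\mathcal F$.

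**Assumption 4.3** (Regularity). Every $f\in\mathcal F$ has $\|f\|_\infty\le W$.

**Assumption 4.4** (Closedness). For every policy $\pi$ and every $g$ with values in $[0,W]$, the function $r(s,a)+\gamma\,\mathbb E^\pi[g(s',a')\mid s,a]$ belongs to $\mathcal F$.

**Theorem 4.5** (Main Result: Memory Threshold). For the sparse table, Assumptions 4.2–4.4 hold in every $\mathcal M_{j,\Delta}$. At every scale $\eta>0$,
$$\mathcal N(\mathcal F,\eta)\le 2^n(1+W/\eta)^2,\qquad \dim_E(\mathcal F,\eta)\le CAn^2 .$$
Let $1/\tau\le(1-\gamma)\varepsilon\le1/800$ and
$$T_*=\frac{An}{(1-\gamma)^2\varepsilon^2}.$$
There is a $\Delta$ for which both of the following hold.

1. For every $j$, Algorithm 1 returns an optimal policy with probability at least $1-2^{-n}$. It uses at most $CT_*$ steps and $CnT_*$ bits.
2. For uniformly random $j$, every learner that uses at most $cnT_*$ bits and $2^{n/100}$ steps returns an $\varepsilon$-optimal policy with probability at most $5\cdot2^{-n/100}$.

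**Theorem 4.6** (Regret). For the same class, let $T\le\tau$ and $1\le M\le\tau^2$. For every $M$-bit learner that does not reset, some $\mathcal M_{j,\Delta}$ has
$$\mathbb E\,\mathrm{Reg}(T)\ \ge\ cT\min\Big\{1,\ n\sqrt{A/M}\Big\}.$$

**Theorem 4.7** (ReLU Networks). For the parity table, Theorem 4.5 holds with $\dim_E(\mathcal F,\eta)\le(n+2)^2$ and with $cT_*$ bits in place of $cnT_*$ bits in part 2.

**Remark 4.8.** EXP4 has expected regret $O(\sqrt{AT\log N})$ against any $N$ experts (Auer et al., 2002). With the optimal policies of the $N$ columns as experts, it attains regret $O(\sqrt{AnT})$ in every $\mathcal M_{j,\Delta}$. By Theorem 4.6, matching this bound for $An\ll T\le\tau$ takes $\Omega(nT)$ bits. The whole history occupies $O(nT)$ bits.

**Remark 4.9.** In terms of the eluder dimension $d$, the threshold in Theorem 4.5 is $\Omega(d/((1-\gamma)^2\varepsilon^2))$ bits. Thus the $\varepsilon^{-2}$ storage of **LPO** has the optimal exponent.

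## 5 Consequences for Practical Implementations

**Corollary 5.1** (Critical Batch Size). Suppose an agent keeps $P$ bits of networks and optimizer state, together with at most $b$ transitions of at most $4n$ bits each. If it solves the family of Theorem 4.5 with constant probability in $2^{n/100}$ steps, then
$$P+4nb>cnT_*.$$

*Proof.* The agent is a $(P+4nb)$-bit learner. ∎

**Growing batches.** If $P=o(nT_*)$, the batch must hold $\Omega(T_*)$ transitions. One update on a batch of size $CT_*$ succeeds, whereas batches smaller by a constant factor need exponentially many updates. For such agents, updating rarely on large batches saves an exponential number of samples.

**Sub-sampling.** The stored transitions may be selected adaptively and may carry weights. So no sensitivity score, or other selection rule, gives a polynomial-sample algorithm with $\mathrm{poly}(d,n,W,\log(1/\varepsilon))$ bits for all closed classes.

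**Distillation and ensembles.** Fix $\gamma$ and $\varepsilon$. A member of $\mathcal F$ can be described to precision $2^{-n}$ with $O(n)$ bits. An agent with a small batch needs the storage of $\Omega(An)$ such functions. When $A$ is a large polynomial in $n$, even networks much larger than a member of $\mathcal F$ are insufficient, however they are trained.

## 6 Conclusion

Closedness and bounded eluder dimension make RL sample efficient, but they do not make its data compressible. In the worst case, a plain replay buffer is an optimal use of memory up to a constant factor.

The tight bound uses a random table. For the explicit ReLU class, our upper and lower bounds differ by a factor $n$, so we do not settle the full conjecture of Garg et al. (2021). Our results concern online access with resets to $\rho_0$. They do not cover simulators that allow a state-action pair to be repeated.

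## A Main Analysis

### A.1 Proof Setup

**Stream form.** Fix the learner's random tape. Our bounds hold for every tape, and hence on average.

At step $t$, a uniform context $x_t$ arrives, the learner plays $a_t$, and a sign $y_t$ is drawn. We model a reset by playing a default action and discarding its sign. Let $v_t$ consist of the memory after step $t$ and the sign in the next state. Then:

- $v_t$ has $M+1$ bits;
- $a_t$ is determined by $(v_{t-1},x_t)$;
- $v_t$ is determined by $(v_{t-1},x_t,y_t)$.

Let $\mathbb P$ be the law of the run when the hidden column $J$ is uniform. Let $\mathbb P_0$ be its law when the signs are independent fair coins. For a row $z$, write $\chi_z$ for the function $j\mapsto\chi_j(z)$, and put
$$\kappa_t=\Delta\,y_t\,\chi_{(x_t,a_t)}.$$
Given the past and $J=j$, the likelihood ratio of step $t$ against $\mathbb P_0$ is $1+\kappa_t(j)\in[\frac12,\frac32]$.

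**Stopped likelihoods.** Given sets $U_t(v)\subseteq[N]$, call the run *stopped* at the first $t$ with $J\in U_t(v_t)$. Define functions on $[N]$, determined by $v_t$, by $\widetilde L_0=L_0=1$ and
$$\widetilde L_t=\mathbb E_0\big[L_{t-1}(1+\kappa_t)\mid v_t\big],\qquad L_t=\widetilde L_t\cdot\mathbf 1_{[N]\setminus U_t(v_t)}.\tag{1}$$
We write $\widetilde L_t[v]$ for the value of $\widetilde L_t$ when $v_t=v$. The set $U_t(v)$ may be defined from $\widetilde L_t[v]$.

By induction on $t$,
$$\mathbb P(v_t=v,\text{ not stopped before }t\mid J=j)=\mathbb P_0(v_t=v)\,\widetilde L_t[v](j).$$
The probability of stopping at step $t$ is therefore
$$\beta_t=\mathbb E_0\langle\mathbf 1_{U_t(v_t)},\widetilde L_t\rangle.$$
If $L_t\le\Lambda$ always, then for any sets $\Gamma(v)$ of size at most $\sqrt N$,
$$\mathbb P\big(J\in\Gamma(v_t)\big)\le\sum_{i\le t}\beta_i+\Lambda/\sqrt N.\tag{2}$$

**Gains.** For a decision rule $q(a\mid x)$, define
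$$G_j(q)=\frac1N\sum_{x,a}q(a\mid x)\chi_j(x,a),\qquad G_j^*=\max_qG_j(q)\le1.$$

**Lemma A.1** (Few good columns). For both tables, $G_j^*\ge1/20$ for all $j$. For each rule $q$, at most $\tau^2$ columns have $G_j(q)>1/80$.

**Proposition A.2** (No short list). Suppose that $M\le An^2/(100\Delta^2)$ for the sparse table, or that $M\le n/(100\Delta^2)$ for the parity table. Then for every $t\le\tau$ and all sets $\Gamma(v)$ of size at most $\sqrt N$,
$$\mathbb P\big(J\in\Gamma(v_t)\big)\le5/\tau.$$

These statements are proved in Appendices B–D.

### A.2 Proof Sketch

We stop the run whenever the likelihood of the hidden column becomes large, and show that stopping is rare. For the sparse table there are three steps.

- For a fixed final memory state, only a tiny set of contexts can affect the likelihood of its stopping set at any given step. A union bound over memory states shows that only $O(1+M/n)$ steps hit these sets. We call those steps marked.
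- Going backward through the stream, we retain the likelihood factors of marked steps and drop the others. The total error is negligible.
- Each retained factor multiplies the second moment by about $1+p\Delta^2$. Raising it to $2^{\Omega(n)}$ takes $\Omega(n/(p\Delta^2))$ factors, and so $\Omega(n^2/(p\Delta^2))$ bits.

### A.3 Analysis

**Proof of Theorems 4.5 and 4.7.** *Assumptions.* For $g$ with values in $[0,W]$, the function $\gamma\,\mathbb E^\pi[g(s',a')\mid s,a]$ depends on $(s,a)$ only through $h_j(x,a)$. Its values lie in $[0,\gamma W]=[0,W-1]$. This proves closedness, and regularity is immediate. Discretizing $w_0$ and $w_1$ gives the cover of $\mathcal F$, and there are only $2NA$ state-action pairs. The eluder dimensions are bounded in Appendix E.

For the remaining claims, choose a power of two $\Delta$ between $200(1-\gamma)\varepsilon$ and $400(1-\gamma)\varepsilon$.

*Upper bound.* Let $j$ be the true column. The variables $y_t\chi_{j'}(x_t,a_t)$ are independent over $t$, and their mean is $\Delta$ times the average of $\chi_j\chi_{j'}$ over rows. This mean is at least $\Delta p/4$ if $j'=j$, and at most $\Delta p/8$ otherwise. The variables are bounded by $1$ and have variance at most $2p$. These facts follow from Lemma B.1(c) for the sparse table, and from orthogonality for the parity table.

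By Bernstein's inequality, each empirical mean is within $\Delta p/32$ of its expectation except with probability $2\exp(-cT_0p\Delta^2)$. A union bound over columns proves that Algorithm 1 finds $j$. Each stored triple takes at most $2n$ bits.

*Lower bound.* A stationary policy $\pi$ consists of two rules $\pi_+$ and $\pi_-$, one for each sign in the state. Each new context is independent of that sign. Hence the suboptimality of $\pi$ in $\mathcal M_{j,\Delta}$ is at least
$$\frac{\gamma\Delta}{2(1-\gamma)}\Big(G_j^*-\max_\pm G_j(\pi_\pm)\Big).\tag{3}$$

Given a final state $v$, draw $\pi$ from the output mixture. Let $\Gamma(v)$ contain the columns for which $\max_\pm G_j(\pi_\pm)>1/80$ with probability greater than $1/80$. Lemma A.1 gives $|\Gamma(v)|\le160\tau^2\le\sqrt N$.

For $j\notin\Gamma(v)$, the expectation of $\max_\pm G_j(\pi_\pm)$ is at most $1/40$. By (3), the suboptimality of the mixture is then at least $\Delta/(160(1-\gamma))>\varepsilon$. For small enough $c$, the memory bound of Proposition A.2 holds, and that proposition completes the proof. ∎

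**Proof of Theorem 4.6.** Take the largest power of two $\Delta\le1/2$ with $M\le An^2/(100\Delta^2)$. Since $M\le\tau^2$, we have $\Delta\ge1/\tau$.

The regret of step $t$ equals
$$\tfrac{\gamma\Delta}2\Big(\max_a\chi_J(x_t,a)-\chi_J(x_t,a_t)\Big).$$
The state $v_{t-1}$ determines the rule $q$ used at that step. Apply Proposition A.2 to the columns with $G_j(q)>1/80$. It gives $\mathbb E\,G_J(q)\le1/80+5/\tau\le1/40$. Each step therefore has expected regret at least $\Delta/160$. Summing over $t$ and fixing the worst column proves the claim. ∎

## B Properties of the Sparse Table

For a given $\Delta$, set $k=\lfloor\ln\tau/(2p\Delta^2)\rfloor$. Then
$$\frac{An}{40\Delta^2}\le k+1\le\frac{\tau^4}3.\tag{4}$$

A *record* is a sequence of at most $k$ triples $(x,a,y)$ with distinct contexts. Its *clipped likelihood* is a function $R$ on $[N]$. To compute it, start from $R=1$ and apply, for each triple in order,
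$$R\leftarrow\min\big\{R\,(1+\Delta y\chi_{(x,a)}),\ \tau^9\big\}.$$
We use the same letter for a record and its clipped likelihood.

**Lemma B.1** (Near-orthogonality). With probability $1-o(1)$, the table has the following properties for every allowed $\Delta$.

- **(a)** Every record has $\|R\|^2\le\tau$.
- **(b)** Let $R,R'$ be records and let $z,z'$ be rows. If the context of $z$ occurs in none of $R$, $R'$ and $z'$, then $|\langle R\chi_z,R'\chi_{z'}\rangle|\le\tau^{-18}$.
- **(c)** The average of $\chi_j\chi_{j'}$ over rows is within $\tau^{-18}$ of $p(1-p)\mathbf 1\{j=j'\}$. Also, $G_j^*\ge1/20$ for every $j$.

*Proof.* We first compute expectations over the table.

Clipping only decreases the product, so $\mathbb E\,R(j)^2\le(1+p\Delta^2)^k\le\sqrt\tau$. In (b), the factor $\chi_z(j)$ has mean zero and is independent of the other factors. In (c), the average has the stated mean, and
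$$\mathbb E\,G_j^*=1-(1-p)^A-p\ge\tfrac18-\tfrac1{128}-\tfrac1{16}=\tfrac7{128}.$$

Each of these quantities is an average of at least $N=\tau^{100}$ independent terms of magnitude at most $\tau^{18}$. By Hoeffding's inequality, it deviates from its mean by more than $\tau^{-18}$ with probability at most $2\exp(-\tau^{28}/2)$.

There are at most $n$ values of $\Delta$. For each, there are at most $3(3AN)^{2k+2}\le\exp(\tau^5)$ quantities. A union bound finishes the proof. ∎

**Proof of Lemma A.1 for the sparse table.** The bound on $G_j^*$ is part of (c). Suppose that $m=12800A$ columns have $G_j(q)>1/80$. Each $G_j(q)$ is the average of $Aq\,\chi_j$ over rows, and the average of $(Aq)^2$ is at most $A$. Cauchy–Schwarz and (c) give
$$m/80<\sqrt A\,\sqrt{m+m^2\tau^{-18}}\le\sqrt{2Am},$$
a contradiction. Finally, $12800A\le\tau^2$. ∎

For $g:[N]\to[0,\tau^5]$, let $\mathcal H(g)$ be the set of contexts $x$ such that
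$$|\langle g,R\chi_{(x,a)}\rangle|>\tau^{-3}$$
for some action $a$ and some record $R$ not containing $x$. Since this definition ranges over all records, it does not depend on which samples arrive later.

**Lemma B.2** (Few influential contexts). $|\mathcal H(g)|\le\tau^{21}$.

*Proof.* Suppose otherwise, and put $m=\lceil2\tau^{17}\rceil$. Choose $x_1,\dots,x_m\in\mathcal H(g)$ in turn, with witnesses $(a_i,R_i)$. Require each $x_i$ to differ from all earlier choices and to avoid their records. Each choice excludes at most $k+1$ contexts, so this is possible by (4).

Let $e_i=\pm R_i\chi_{(x_i,a_i)}$, with the sign chosen so that $\langle g,e_i\rangle>\tau^{-3}$. Lemma B.1 gives $\|e_i\|^2\le\tau$, and $|\langle e_i,e_\ell\rangle|\le\tau^{-18}$ for $i>\ell$. Therefore
$$m\tau^{-3}<\|g\|\,\Big\|\sum_ie_i\Big\|\le\tau^5\sqrt{m\tau+m^2\tau^{-18}}\le\tau^5\sqrt{2m\tau}.$$
This implies $m<2\tau^{17}$, a contradiction. ∎

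## C Backward Sub-Sampling

We prove Proposition A.2 for the sparse table. By (4), the memory bound implies $M+1\le n(k+1)/2$. In (1), choose
$$U_t(v)=\{j:\widetilde L_t[v](j)>\tau^5\},$$
so that $0\le L_t\le\tau^5$. By (2), it suffices to prove $\beta_t\le4\tau^{-2}$ for every $t\le\tau$.

Fix $t$ and put $u=\mathbf 1_{U_t(v_t)}$. The definition of $U_t$ gives
$$\mathbb E_0\|u\|^2\le\beta_t\,\tau^{-5}\le\tau^{-5}.\tag{5}$$

Call step $i\le t$ *marked* if $x_i\in\mathcal H(uL_{i-1})$. For $0\le i\le t$, let $E_i$ be the event that:

- the contexts $x_{i+1},\dots,x_t$ are distinct; and
- at most $k$ of the steps $i+1,\dots,t$ are marked.

Thus $E_0\subseteq\dots\subseteq E_t$, and $E_t$ always holds.

**Lemma C.1** (Number of marked steps). $\mathbb P_0(E_0^c)\le2\tau^{-28}$.

*Proof.* Two contexts coincide with probability at most $\tau^2/N$.

Fix a possible final state $v$. The set $\mathcal H(\mathbf 1_{U_t(v)}L_{i-1})$ is determined before $x_i$ is drawn. By Lemma B.2, it contains $x_i$ with conditional probability at most $\tau^{21}/N$. Take a union bound over $v$ and over all sets of $k+1$ steps. The probability that more than $k$ steps are marked is at most
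$$2^{M+1}\big(\tau^{22}/N\big)^{k+1}\le2^{-0.28\,n(k+1)}\le\tau^{-28}.\qquad∎$$

On $E_i$, the marked triples among steps $t,t-1,\dots,i+1$, taken in this order, form a record. Call it $R_i$, so that $R_t=1$. Define
$$\Psi_i=\mathbb E_0\big[\mathbf 1_{E_i}\langle uR_i,\widetilde L_i\rangle\big].$$
Then $\Psi_t=\beta_t$.

**Lemma C.2** (One backward step). For $1\le i\le t$,
$$\Psi_i\le\Psi_{i-1}+\tau^{-3}+2\tau^{14}\,\mathbb P_0(E_i\setminus E_{i-1}).$$

*Proof.* The objects $u$, $E_i$ and $R_i$ are determined by $v_i$ and the later pairs $(x_\ell,y_\ell)_{\ell>i}$. Under $\mathbb P_0$, those pairs are independent of the first $i$ steps. Hence (1) gives
$$\Psi_i=\mathbb E_0\big[\mathbf 1_{E_i}\langle g,R_i(1+\kappa_i)\rangle\big],\qquad g:=uL_{i-1}\in[0,\tau^5].$$
We bound the inner product in three cases.

**Case 1: $E_i$ holds and $E_{i-1}$ fails.** Since $R_i\le\tau^9$, the inner product is at most $2\tau^{14}$.

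**Case 2: $E_{i-1}$ holds and step $i$ is unmarked.** Here $R_{i-1}=R_i$, and this record does not contain $x_i$. Since $x_i\notin\mathcal H(g)$, we have $|\langle g,R_i\kappa_i\rangle|\le\tau^{-3}$. The inner product is at most $\langle g,R_{i-1}\rangle+\tau^{-3}$.

**Case 3: $E_{i-1}$ holds and step $i$ is marked.** The inequality $(Y-B)_+\le Y^2/(4B)$ gives
$$R_i(1+\kappa_i)-R_{i-1}=\big(R_i(1+\kappa_i)-\tau^9\big)_+\le R_i^2/\tau^9.$$
By Lemma B.1(a), the inner product is at most
$$\langle g,R_{i-1}\rangle+\tau^5\cdot\tau/\tau^9=\langle g,R_{i-1}\rangle+\tau^{-3}.$$

Finally, $\langle g,R_{i-1}\rangle\le\langle uR_{i-1},\widetilde L_{i-1}\rangle$, because all factors are nonnegative and $L_{i-1}\le\widetilde L_{i-1}$. Taking expectations proves the lemma. ∎

By Cauchy–Schwarz, Lemma B.1(a) and (5),
$$\Psi_0\le\sqrt\tau\;\mathbb E_0\|u\|\le\tau^{-2}.$$
Summing Lemma C.2 over $i$ and applying Lemma C.1 gives
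$$\beta_t\le\tau^{-2}+t\,\tau^{-3}+4\tau^{-14}\le4\tau^{-2}.$$
This proves Proposition A.2 for the sparse table. ∎

## D Analysis of the Parity Table

The functions $e_x(j)=(-1)^{j^\top x}$ form an orthonormal basis, and $\kappa_i=\pm\frac\Delta2e_{x_i}$.

**Proof of Lemma A.1.** We have $G_j^*=1/2$. Parseval's identity gives $\sum_jG_j(q)^2\le1/4$. So at most $1600$ columns have $G_j(q)>1/80$. ∎

**Proof of Proposition A.2.** Put $k=\lfloor1/(32\Delta^2)\rfloor$. Then $k\le\tau^2$ and $M+1\le n(k+1)/2$. We use the following consequence of Parseval's identity:
$$\|g\|\le\tau^4\quad\Longrightarrow\quad\#\{x:|\langle g,e_x\rangle|>\tau^{-2}\}\le\tau^{12}.\tag{6}$$

*Stopping rule.* Let $\mathcal B_t=\{v:\|\widetilde L_t[v]\|>2\}$. For $v\in\mathcal B_t$, set $U_t(v)=[N]$. For all other $v$, set $U_t(v)=\{j:\widetilde L_t[v](j)>\tau^2\}$. It follows that
$$\|L_t\|\le2,\qquad L_t\le\tau^2,\qquad\widetilde L_t\le2\tau^2.$$
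For $v\notin\mathcal B_t$, we have $\langle\mathbf 1_{U_t(v)},\widetilde L_t[v]\rangle\le\|\widetilde L_t[v]\|^2/\tau^2\le4\tau^{-2}$. Hence
$$\beta_t\le4\tau^{-2}+2\tau^2\,\mathbb P_0(v_t\in\mathcal B_t).\tag{7}$$

*Expansion.* Put $\xi_i=\kappa_iL_{i-1}$, so that $\|\xi_i\|\le\Delta$. We claim that, pointwise,
$$\widetilde L_t\le\mathbb E_0\Big[1+\sum_{i\le t}\xi_i\ \Big|\ v_t\Big].\tag{8}$$
Indeed, (1) gives $\widetilde L_t\le\mathbb E_0[\widetilde L_{t-1}+\xi_t\mid v_t]$. Under $\mathbb P_0$, the state $v_t$ is conditionally independent of the first $t-1$ steps given $v_{t-1}$. So (8) follows by induction.

*A good event.* For $v\in\mathcal B_t$, let $u_v=\widetilde L_t[v]/\|\widetilde L_t[v]\|$. This unit vector has values in $[0,\tau^2]$. Let $E$ be the event that both of the following hold:

1. $|\langle\xi_\ell,\xi_i\rangle|\le\Delta^2\tau^{-2}$ for all $\ell<i\le t$.
2. For every $v\in\mathcal B_t$, at most $k$ steps $i\le t$ have $|\langle u_v,\xi_i\rangle|>\tau^{-2}$.

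The functions $e_{x_\ell}L_{\ell-1}L_{i-1}$ and $u_vL_{i-1}$ have norm at most $\tau^4$, and they are determined before $x_i$ is drawn. By (6) and union bounds,
$$\mathbb P_0(E^c)\le\tau^{14}/N+2^{M+1}\big(\tau^{13}/N\big)^{k+1}\le2\tau^{-37}.$$

On $E$, fix $v\in\mathcal B_t$ and let $I$ be its set of at most $k$ exceptional steps. Then
$$\sum_{i\le t}\langle u_v,\xi_i\rangle\le t\tau^{-2}+\Big\|\sum_{i\in I}\xi_i\Big\|\le\tau^{-1}+\Delta\sqrt{k+k^2\tau^{-2}}\le\tau^{-1}+\tfrac14\le\tfrac12.$$
Off $E$, the same sum is at most $\tau$.

*Conclusion.* Take the inner product of (8) with $u_{v_t}\ge0$, and integrate over the event $v_t\in\mathcal B_t$. Since $\langle u_v,1\rangle\le1$,
$$2\,\mathbb P_0(v_t\in\mathcal B_t)\le\tfrac32\,\mathbb P_0(v_t\in\mathcal B_t)+\tau\,\mathbb P_0(E^c).$$
Thus $\mathbb P_0(v_t\in\mathcal B_t)\le4\tau^{-36}$. Substituting into (7), and then into (2), proves the proposition. ∎

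## E The Eluder Dimension

Consider a sequence $z_1,\dots,z_D$ as in Definition 4.1. Differences of functions in $\mathcal F$ do not depend on the sign in the state, so we regard each $z_t$ as a row.

The difference $\varphi$ that witnesses the independence of $z_t$ is an affine function of two columns $(h_j,h_{j'})$. Call this pair of bits the *pattern* of a row. Since $|\varphi(z_t)|$ exceeds the norm of $\varphi$ on the earlier rows, two facts follow.

- **(P1)** The pattern of $z_t$ does not occur among the earlier rows. In particular, all rows are distinct.
- **(P2)** If the pattern of $z_t$ is $11$, then one of $00$, $01$, $10$ occurs at most twice among the earlier rows.

For (P2), note that
$$\varphi_{11}^2=(\varphi_{10}+\varphi_{01}-\varphi_{00})^2\le3(\varphi_{10}^2+\varphi_{01}^2+\varphi_{00}^2).$$
If each of the three patterns occurred three times, the right side would be at most the squared norm on the earlier rows.

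**Parity table.** The indicator of a pattern is a polynomial of degree at most two over $\mathbb F_2$ in the $n+1$ bits of the row. By (P1), we obtain $D$ such polynomials whose evaluation matrix is triangular with unit diagonal. They are linearly independent, so $D\le(n+2)^2$.

**Sparse table.** Let $m=C_0An$ and $m'=C_0n$, where $C_0$ is a large integer. Add a dummy column of zeros.

Given a set $Z$ of $2m$ rows, call a column *light* if it has fewer than $|Z|/4$ ones in $Z$. Call a real column $j$ *covered* if, for some light column $j'\ne j$, at most two rows of $Z$ have $(h_j,h_{j'})=10$.

**Lemma E.1.** With probability $1-o(1)$, the table has the following properties.

- **(a)** No $m\times m$ submatrix is constant.
- **(b)** In every $m'\times m'$ submatrix, fewer than a quarter of the entries are ones.
- **(c)** For every $Z$, fewer than $3m$ columns are covered.

*Proof.* There are at most $N^2$ rows. Part (a) fails with probability at most $2N^{3m}e^{-pm^2}$. Since $p\le1/16$, the Chernoff bound shows that (b) fails with probability at most $N^{3m'}(e/4)^{m'^2/4}$.

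For (c), suppose that $3m$ columns are covered, and choose a partner $j'$ for each. The graph joining each column to its partner has at most one cycle per component, so it is 3-colorable. Hence there are $m$ covered columns whose partners all lie outside these $m$ columns.

There are at most $N^{7m}$ choices of $Z$, these columns and their partners. Fix one choice and condition on the partner columns. Each of the $m$ columns must independently have at most two ones on at least $m$ specified rows. This has probability at most $e^{-pm^2/8}$.

Since $pm=C_0n/8$, all three bounds are $o(1)$ when $C_0$ is large. ∎

**Lemma E.2.** $D\le2m+17mm'=O(An^2)$.

*Proof.* Let $Z$ be the first $2m$ rows of the sequence, and consider the times $t>2m$. If the two witness columns coincide, replace one of them by the dummy.

**Case 1: a witness column is not light.** By Lemma E.1(b) and averaging over rows, there are fewer than $m'$ such columns. Group the times by this column and by the pattern of $z_t$.

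Within a group, let $b$ be the common value at $z_t$ of the other witness column. By (P1), the other witness column at time $t$ equals $1-b$ on all earlier rows of the group. These columns are therefore distinct, and at most one of them is the dummy. A group of size $2m+1$ would thus give a constant $m\times m$ submatrix, contradicting Lemma E.1(a). This case contributes at most $4m'\cdot2m=8mm'$ times.

**Case 2: both witness columns are light.** Then the pattern $00$ occurs at least three times in $Z$. By (P1) and (P2), we can order the columns as $(j,j')$ so that $h_j(z_t)=1$ and the pattern $10$ occurs at most twice before $t$. In particular, $j$ is covered. Assign the time $t$ to $j$.

Fix $j$. The first $m'$ rows assigned to it all have $h_j=1$. At every later time assigned to $j$, the partner $j'$ has ones on all but two of those rows. By Lemma E.1(b), fewer than $m'$ columns have this property. By (P1), each of them is used at most twice. So at most $3m'$ times are assigned to $j$. By Lemma E.1(c), this case contributes at most $9mm'$ times. ∎
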